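# Weak consistency of mixture strategies for stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponentially weighted mixture of partitioning estimates of Györfi and Lugosi has optimal time-averaged error for every bounded ergodic process, whatever positive prior weights are used. We ask whether its expected error at time $n$ also converges to the optimum, and show that this depends on the prior. For dyadic partitions, suppose that the code length of an estimate is at most polynomial in its number of cells, as it is for the usual priors. Then there is a perfectly predictable ergodic process on which, along a fixed sequence of times, the prediction is asymptotically the negative of the outcome, almost surely. The condition is sharp: any superpolynomial growth allows a prior for which the expected error converges to the optimum for every bounded stationary process.

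## 1 Introduction

Let $\{Y_n\}_{-\infty}^{\infty}$ be a stationary and ergodic process with values in $[-B,B]$. A prediction strategy $g=\{g_n\}$ forecasts $Y_n$ by $g_n(Y_1^{n-1})$, where $Y_1^{n-1}=(Y_1,\dots,Y_{n-1})$. Write

$$L_n(g)=\frac1n\sum_{i=1}^n\big(g_i(Y_1^{i-1})-Y_i\big)^2,\qquad \mu_n=\mathbf E\{Y_n\mid Y_{-\infty}^{n-1}\},\qquad L^*=\mathbf E(Y_0-\mu_0)^2 .$$

By a theorem of Algoet [2], $\liminf L_n(g)\ge L^*$ almost surely. A strategy is called universal if $L_n(g)\to L^*$ almost surely for every such process.

Universality concerns an average over time. Someone who collects a record of a given length and makes one forecast needs a different guarantee.

**Definition 1** *A strategy $g$ is* weakly consistent *if, for every stationary and ergodic process with values in $[-B,B]$,*
$$\lim_{n\to\infty}\mathbf E\big(g_n(Y_1^{n-1})-Y_n\big)^2=L^* .$$

For bounded strategies this says that $g_n(Y_1^{n-1})-\mu_n\to0$ in probability. No strategy achieves almost sure convergence here, see Bailey [3], Ryabko [14], and Györfi, Morvai, and Yakowitz [6]. Convergence in probability is achievable, see Ornstein [13], Algoet [1], Morvai, Yakowitz, and Györfi [12], and Morvai, Yakowitz, and Algoet [11].

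Györfi and Lugosi [5] obtained a simple universal strategy by mixing partitioning estimates of all memory lengths $k$ and resolutions $\ell$, with prior weights $q_{k,\ell}$. Their theorem holds for every positive prior, and they recommend a heavy-tailed one such as $q_{k,\ell}\propto k^{-2}\ell^{-2}$. The method was extended by Györfi and Ottucsák [7] and by Biau, Bleakley, Györfi, and Ottucsák [4], again with guarantees for time averages.

Our question is whether this mixture is weakly consistent. We know of no earlier work that poses it. The closest is that of Morvai and Weiss [10], who list [5] among the solutions of the time-average problem and construct, for finite alphabets, a different scheme that also converges in probability. For i.i.d. data and a fixed finite dictionary, Høgsgaard, Rebeschini, and Wegel [8] recently proved that exponential weights with a sufficiently large constant temperature are optimal in expectation without any averaging over time, answering a question of Lecué and Mendelson [9]. One might therefore expect a positive answer.

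In Section 2 we show that the answer is negative for dyadic partitions and a wide class of priors, including the recommended one. The process we construct has $L^*=0$, yet along a subsequence the expected error is almost $4B^2$, the largest value possible. In Section 3 we give, for every admissible sequence of partitions, priors that make the same mixture weakly consistent. For dyadic partitions the growth conditions of the two results meet.

## 2 Prediction with heavy-tailed priors

We first recall the strategy of [5]. Let $\mathcal P_1,\mathcal P_2,\dots$ be nested finite partitions of $\mathbb R$ such that, for each bounded set, the largest diameter of a cell of $\mathcal P_\ell$ meeting that set tends to zero. Let $m_\ell$ be the number of cells of $\mathcal P_\ell$.

The $(k,\ell)$-*context* of a time $i>k$ is the list of the cells of $\mathcal P_\ell$ containing $y_{i-k},\dots,y_{i-1}$. The *expert* $h^{(k,\ell)}$ predicts $y_n$ by the average of those $y_i$, $k<i<n$, whose context equals that of $n$. It predicts $0$ if there are none. Given $c>0$ and a positive probability distribution $\{q_{k,\ell}\}$, put

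$$g_n(y_1^{n-1})=\frac{\sum_{k,\ell}w_{n,k,\ell}\,h_n^{(k,\ell)}(y_1^{n-1})}{\sum_{k,\ell}w_{n,k,\ell}},\qquad w_{n,k,\ell}=q_{k,\ell}\,e^{-(n-1)L_{n-1}(h^{(k,\ell)})/c}.\tag{1}$$

Theorem 1 of [5] states that $g$ is universal when $c=8B^2$.

In this section $B=1$ and the partitions are *dyadic*: $\mathcal P_\ell$ consists of the dyadic intervals of length $2^{-\ell}$ in $[-\ell,\ell)$, together with the rest of the line. Two points of $(-1,1)$ that are not dyadic rationals then share a cell exactly when they have the same sign and their absolute values have the same first $\ell$ binary digits.

**Theorem 1** *Assume that for infinitely many $k$ there is a constant $A_k$ such that*
$$\ln(1/q_{k,\ell})\le 2^{A_k\ell},\qquad \ell=1,2,\dots\tag{2}$$
*Then for every $\eta>0$ there exist a stationary and ergodic process with $1-\eta<|Y_t|<1$ and integers $n_r\to\infty$ such that*

*(a) $Y_{t+1}$ is almost surely a measurable function of $Y_t$, so that $L^*=0$;*

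*(b) for every $c>0$, the strategy (1) satisfies*
$$\lim_{r\to\infty}\big(g_{n_r}(Y_1^{n_r-1})+Y_{n_r}\big)=0\qquad\text{almost surely.}$$

*In particular, $g$ is not weakly consistent.*

Condition (2) holds for $q_{k,\ell}\propto k^{-2}\ell^{-2}$ and for $q_{k,\ell}=2^{-k-\ell}$. It also holds when $\ln(1/q_{k,\ell})$ is of the order of any fixed power of the number $m_\ell^k$ of parameters.

The idea is to send a private signal to each of many incomparable experts. Each learns that its signal announces a reversal of sign, and then each in turn receives false signals. Every expert is thus wrong only rarely. We arrange, however, that in almost every record of one particular length, the leading expert is the one currently being misled.

The proof uses three lemmas. The first holds for any partitions and any $B$. Given $y_1^n$, group the values $y_i$, $k<i\le n$, by their $(k,\ell)$-contexts. Let $S_n(h^{(k,\ell)})$ be the sum of their squared deviations from their group means.

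**Lemma 1** *If $|y_i|\le B$ and there are at most $N$ nonempty groups, then $h=h^{(k,\ell)}$ satisfies*
$$S_n(h)\le nL_n(h)\le S_n(h)+kB^2+4B^2N(1+\ln n).$$

**Proof.** Let $v_1,v_2,\dots$ be the values in one group, in order of time, and let $\bar v_i$ be the mean of the first $i$ of them. The group contributes $v_1^2+\sum_{i\ge2}(v_i-\bar v_{i-1})^2$ to $nL_n(h)$. It contributes $\sum_{i\ge2}(1-1/i)(v_i-\bar v_{i-1})^2$ to $S_n(h)$. The first $k$ predictions cost at most $kB^2$. $\square$

An expert can be put out of contention by having too many cells or too little prior weight. We measure both by
$$\kappa(k,\ell)=\max\{k\ell,\ \log_2\ln(1/q_{k,\ell})\}.$$
The next lemma finds many experts for which any increase of the memory length is expensive.

**Lemma 2** *Under the assumption of Theorem 1, for every $M$ there are constants $K$ and $\beta,\gamma\in(0,1)$ with the following property. For arbitrarily large $\theta$ there exist integers*
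$$1\le k_1<\dots<k_M\le K,\qquad \theta\ge\ell_1>\dots>\ell_M\ge\beta\theta$$
*such that, for every $j$,*
$$\kappa(k_j,\ell_j)\le\theta,\qquad\text{and}\qquad \kappa(k,\ell)>(1+\gamma)\theta\ \text{ whenever }k>k_j,\ \ell\ge\ell_j.\tag{3}$$

**Proof.** Let $\lambda_k(\theta)$ be the largest $\ell$ such that $\kappa(k',\ell)\le\theta$ for some $k'\ge k$, or $0$ if there is none. It is nonincreasing in $k$ and nondecreasing in $\theta$. By (2), for every $k$ there is a constant $C_k\ge k$ with
$$\lfloor\theta/C_k\rfloor\le\lambda_k(\theta)\le\theta/k.$$

Put $K_0=1$, $K_j=\lceil3C_{K_{j-1}}\rceil$, $K=K_M$, and $\beta=1/(2K\max_{j\le M}C_{K_j})$. For all large $\theta$,
$$\lambda_{K_{j-1}}(\theta)-\lambda_{K_j}(\theta)\ge\frac{\theta}{2C_{K_{j-1}}},\qquad j=1,\dots,M.$$
Hence there are $k_j\in[K_{j-1},K_j)$, depending on $\theta$, with
$$\lambda_{k_j}(\theta)-\lambda_{k_j+1}(\theta)\ge\beta\theta.\tag{4}$$
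Set $\ell_j=\lambda_{k_j}(\theta)$. By (4), these numbers are strictly decreasing and lie in $[\beta\theta,\theta]$. Also by (4), the maximum defining $\ell_j$ is attained at $k'=k_j$, so $\kappa(k_j,\ell_j)\le\theta$.

It remains to choose $\theta$. Fix an integer $I>2K/\beta$ and put $\gamma=1/(2I)$. For large $T$, divide $[T,2T]$ into $I$ equal intervals. The nondecreasing function $\sum_{k\le K}\lambda_k$ is at most $2KT$ there, so it increases by less than $\beta T$ on one of the intervals. Let $\theta$ be the left endpoint of that interval. The interval contains $(1+\gamma)\theta$, and (4) gives $\lambda_{k_j+1}((1+\gamma)\theta)<\ell_j$. This is the second part of (3). $\square$

The process will be a limit of periodic sequences. A *word of depth $d$* is a sign followed by $d$ binary digits, the first of which is $1$. We identify it with the number it represents. A real number *extends* the word if it is not a dyadic rational and has that sign and those first $d$ digits. A *pattern of period $P$* is a $P$-periodic sequence of words of a common depth whose digit strings are distinct within a period.

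**Lemma 3** *Under the assumption of Theorem 1, let $x$ be a pattern of period $P$ and let $0<\epsilon<1$. There exist a pattern $y$, whose period $p$ is a multiple of $P$, and an integer $n$ with $1/\epsilon\le n<p$, such that*

*(i) the digit string of $y_t$ is that of $x_t$ followed by further digits ending in $01$;*

*(ii) the signs of $x_t$ and $y_t$ differ for at most $\epsilon p$ residues $t$ modulo $p$;*

*(iii) for all but at most $\epsilon p$ residues $t$, whenever $z_{t-n},\dots,z_t$ extend $y_{t-n},\dots,y_t$ and $c\in[\epsilon,1/\epsilon]$,*
$$|g_{n+1}(z_{t-n}^{t-1})+z_t|\le\epsilon .$$

**Proof.** Fix an integer $H>\max(32,10/\epsilon)$, and put $M=H^4$ and $\delta=H^{-2}$. Let $\theta\to\infty$ through values given by Lemma 2. Passing to a subsequence, we may assume that $k_1,\dots,k_M$ are fixed. All asymptotic notation refers to this limit, with $x$ and $H$ fixed.

Choose a multiple $W$ of $P$ so that, with
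$$u=W^2,\qquad \rho=(H^6+3H^5)u,\qquad n=\rho+u,\qquad p=H\rho,$$
we have $\log_2n=(1+\gamma/2)\theta+o(1)$. We construct one period of $y$ at random and show that it works with probability tending to one. We use the Hoeffding–Azuma inequality: a sum of $m$ martingale differences bounded by $C$ exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2mC^2)}$.

*Step 1: the timetable.* The period consists of $H$ rounds of length $\rho$. Round $s$ begins with the following three segments, for $j=1,\dots,M$ in turn:

- a *lesson for $j$*, of length $su$;
- a *trial of $j$*, of length $H^2u$;
- another *lesson for $j$*, of length $(H-s)u$.

The round ends with a *common lesson* and a *noise segment*, each of length $H^5u$.

The trials of $j$ in consecutive rounds of the period start exactly $n$ steps apart. Let $t$ lie in the trial of $j$ in a round $s\ge2$, and call $[t-n,t)$ a *$j$-window*. Such a window contains one common lesson, one noise segment, and $H^2u$ trial times of each index. It contains $Hu$ lesson times for each $i\ne j$, but
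$$(H-s+1)u+su=(H+1)u$$
lesson times for $j$. This surplus will decide which experts lead.

*Step 2: signs and digits.* Outside the noise segments, let the *flips* $f_t$ be independent Bernoulli variables with mean $\delta$. Inside them, let $f_t=0$. The sign of $y_t$ is that of
$$\bar z_t=(1-2f_t)x_t.$$
Define the *flag* $\varphi_t^j$ to be $1$ in trials of $j$, to be $f_t$ in lessons for $j$ and in common lessons, and to be $0$ elsewhere.

Let $d$ be the depth of $x$, and put $d_1=\lceil\sqrt\theta\rceil$ and $d_2=\lceil3\theta\rceil$. For large $\theta$ we have $d<d_1<\ell_M$. The first $d$ digits of $y_t$ are those of $x_t$. Digits $d+1,\dots,d_2$ are zero, with two exceptions.

First, in noise segments digit $d_1$ is $1$, and digits $d_1+1,\dots,d_2$ are independent fair bits.

Second, outside noise segments digit $\ell_j$ is a bit $\xi_t^j$, defined as follows. Cut the segments into *blocks* of length $W$. In each block the first $k_j-1$ bits $\xi^j_t$ are independent and fair, and the last is $0$. The others are determined by requiring
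$$\xi^j_{t-1}+\dots+\xi^j_{t-k_j}\equiv\varphi^j_t\pmod2\tag{5}$$
whenever $t-k_j,\dots,t$ lie in the block. This is the familiar device of sharing a secret by a parity. Given all the flips, any $k_j-1$ consecutive bits before the last position of a block are a bijective function of the first $k_j-1$. They are therefore uniformly distributed, independently for different $j$.

After digit $d_2$ we write $t\bmod p$, using a fixed number of digits, and then $01$. Thus $y$ is a pattern satisfying (i), and (ii) holds with probability tending to one.

Any extension satisfies $|z_t-\bar z_t|\le2^{1-d_1}=o(1)$. From now on we keep the contexts determined by $z$, but use $\bar z$ in all averages and errors. This changes each expert's predictions by $o(1)$ and its cumulative loss over a window by $o(n)$, uniformly.

*Step 3: the experts that receive at most one flag.* Consider an expert with
$$\ell\ge\ell_M,\qquad k\ell\le(1+\gamma)\theta.\tag{6}$$
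There are $O(\theta)$ such experts, and all have $\ell<d_2$. Let $i$ be the least index with $\ell_i\le\ell$, so that the expert sees the bits $\xi^i,\dots,\xi^M$. Call it *blind* if $k<k_i$, *of type $i$* if $k=k_i$, and *expensive* if $k>k_i$. By (3) and (6), an expensive expert has
$$\ln(1/q_{k,\ell})>2^{(1+\gamma)\theta}.\tag{7}$$

Call a time $t$ *regular* if $t-K,\dots,t$ lie in one block. All but $o(n)$ of the times outside noise segments are regular. At regular times, the context of a blind expert is equivalent to a pair $(t\bmod P,\omega_t)$. Here $\omega_t$ lists the previous $k$ flips and the visible bits. By (5), the context of an expert of type $i$ is equivalent to a triple $(t\bmod P,\omega_t,\varphi^i_t)$, where now the bit $\xi^i_{t-k}$ is omitted from $\omega_t$. In both cases Step 2 shows that $\omega_t$ is independent of $f_t$, and that its law is a positive distribution on a finite set, depending on neither $t$ nor $\theta$.

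The blocks are independent and have length $O(\sqrt n)$. Apply the Hoeffding–Azuma inequality and take a union bound over all intervals of the period. With probability tending to one, in every interval the number of regular times with any given context and flip value is within $n^{0.9}$ of its expectation. This holds for all blind experts and experts of all types, since they divide the regular times in only boundedly many ways.

Fix a $j$-window, and let $N=n-H^5u$ be its length outside the noise segment. The expected number of its times with $\varphi^i_t=1$ and $f_t=0$ is
$$b=(1-\delta)H^2u.$$
The expected number with $\varphi^i_t=1$ and $f_t=1$ is
$$a_0=\delta(H^5+H^2+H)u\quad\text{if }i\ne j,\qquad a_1=a_0+\delta u\quad\text{if }i=j.$$
Up to $o(n)$, each combination of flag and flip is spread over the values of $(t\bmod P,\omega_t)$ in the same proportions.

Put $\psi(a,b)=ab/(a+b)$. A group of $a$ values $-x$ and $b$ values $x$ has sum of squared deviations $4x^2\psi(a,b)$. Let $v$ be the mean of $x_t^2$ over a period, and define
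$$\Phi(a)=4v\big[\psi(a,b)+\psi(\delta N-a,\,(1-\delta)N-b)\big].$$
The function $\psi$ is Lipschitz and homogeneous of degree one. The sum of squared deviations over the regular times of the window is therefore, up to $o(n)$,

- $\Phi(a_1)$ for an expert of type $j$;
- $\Phi(a_0)$ for an expert of type $i\ne j$;
- $4v\delta(1-\delta)N=\Phi(\delta H^2u)$ for a blind expert.

Adding observations cannot decrease a sum of squared deviations. By Lemma 1, these quantities are thus lower bounds for the cumulative losses, up to $o(n)$.

For $\delta H^2u<a\le\delta N$,
$$\Phi'(a)=4v\left[\Big(\frac b{a+b}\Big)^2-\Big(\frac{(1-\delta)N-b}{N-a-b}\Big)^2\right]<0,$$
because the first fraction is below $1-\delta$ and the second is above it. All the counts are fixed multiples of $u$. Hence there is a constant $\sigma>0$ with
$$\Phi(a_1)+\sigma n\le\Phi(a_0)\le\Phi(\delta H^2u).\tag{8}$$

For the expert $(k_j,\ell_j)$, which is of type $j$, we also need an upper bound. Its contexts lying within the noise segment differ from all regular contexts, because of digit $d_1$. They also determine $t\bmod P$, and hence $\bar z_t$. Only $o(n)$ times are neither regular nor noise times with such a context. Its sum of squared deviations over the whole window is thus $\Phi(a_1)+o(n)$. It has at most $2^{k_j(\ell_j+1)}\le2^{\theta+K}=o(n/\ln n)$ nonempty groups. By Lemma 1,
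$$\text{the cumulative loss of }h^{(k_j,\ell_j)}\text{ is at most }\Phi(a_1)+o(n).\tag{9}$$

*Step 4: the other experts.* We show that, with probability tending to one, every expert violating (6) has cumulative loss at least $\Phi(\delta H^2u)-o(n)$ on every $j$-window, uniformly.

Suppose first that $\ell<\ell_M$. The prediction $h_t$ then depends only on earlier flips and on noise digits. With $e_t=\bar z_t-\mathbf E\bar z_t$,
$$(h_t-\bar z_t)^2\ge e_t^2-2(h_t-\mathbf E\bar z_t)e_t .$$
The right-hand side is $\mathbf Ee_t^2$ plus a bounded martingale difference. The sum of $\mathbf Ee_t^2$ over the window is $4v\delta(1-\delta)N+o(n)$. All experts with $k\ge n$ predict zero, so there are only $O(n^2\theta)$ pairs of an expert and a window to consider. The Hoeffding–Azuma inequality, with deviation $n^{0.9}$, gives the claim.

Suppose next that $\ell\ge\ell_M$ and $k\ell>(1+\gamma)\theta$. Put $k'=\min(k,\lceil3/\beta\rceil)$ and $\ell'=\min(\ell,d_2)$. Then
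$$k'(\ell'-d_1)\ge(1+\gamma)\theta-O(\sqrt\theta).$$
A $(k',\ell')$-context lying within a noise segment equals the context of a given earlier time in the period with probability at most $2^{-k'(\ell'-d_1)}$. This holds even if the two contexts overlap, as one sees by revealing the noise digits in order of time.

There are $O(\theta)$ pairs $(k',\ell')$. The expected number of noise times at which some such coincidence occurs is therefore at most
$$O(\theta)\,p^2\,2^{-(1+\gamma)\theta+O(\sqrt\theta)}=o(n).$$
At all other noise times, apart from $O(1)$ at the start of each segment, every expert of the present kind meets a new context and predicts $0$. Since $|x_t|\ge1/2$, with probability tending to one all their losses are at least $H^5u/4-o(n)$. The claim follows because
$$\Phi(\delta H^2u)\le4\delta N\le8H^4u<H^5u/4 .$$

*Step 5: the prediction.* Fix a realization for which all the estimates above hold, and run the strategy on a $j$-window. By (3) and (9), the weight of $(k_j,\ell_j)$ is at least
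$$\exp\big(-2^\theta-(\Phi(a_1)+o(n))/c\big).$$
By (7), the expensive experts have total weight $O(\theta)\exp(-2^{(1+\gamma)\theta})$. By (8) and Step 4, the remaining experts not of type $j$ have total weight at most
$$\exp\big(-(\Phi(a_1)+\sigma n-o(n))/c\big).$$
Since $2^\theta=o(n)$ and $n=o(2^{(1+\gamma)\theta})$, the experts of type $j$ carry a fraction $1-o(1)$ of the total weight, uniformly for $c\in[\epsilon,1/\epsilon]$.

Suppose that the time $t$ following the window is regular and that $f_t=0$. It lies in a trial of $j$, so $\varphi^j_t=1$. For each expert of type $j$, the current context has occurred at a fraction of the times in the window that is bounded away from zero. Among these occurrences, the proportion without a flip is
$$\frac b{a_1+b}+o(1)\le\frac1H+o(1).$$
All these experts thus predict within $2/H+o(1)$ of $-x_t$, while $z_t=x_t+o(1)$. So the inequality in (iii) holds at $t$ for large $\theta$.

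The times $t$ so obtained make up a fraction
$$\Big(1-\frac1H\Big)\frac H{H+3}(1-\delta)-o(1)>1-\epsilon$$
of the period. This proves (iii). $\square$

**Proof of Theorem 1.** Let $y^{(0)}$ be the pattern of period $p_0=1$ whose word is positive and consists of $d$ ones, where $2^{-d}<\eta$. Obtain $y^{(r)}$, of period $p_r$, by applying Lemma 3 to $y^{(r-1)}$ with $\epsilon_r=2^{-r}/p_{r-1}$. Let $n_r$ be one more than the integer $n$ given by the lemma, so that $1/\epsilon_r<n_r\le p_r$.

Let $\tau=(\tau_r)$ have the Haar distribution on the inverse limit of the groups $\mathbb Z/p_r\mathbb Z$. Addition of $1$ on this group is the classical odometer, which is ergodic. By (i), the digit strings of the words $y^{(r)}_{\tau_r+t}$ extend one another. They define a number in $(1-\eta,1)$ that is not a dyadic rational. By (ii) and the Borel–Cantelli lemma, the signs of these words are almost surely eventually constant in $r$. Let $Y_t$ have the limiting digits and the limiting sign.

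The process $\{Y_t\}$ is a factor of the odometer, so it is stationary and ergodic. The digits of $Y_t$ determine $\tau_r+t$ for every $r$, and hence determine $Y_{t+1}$. This proves (a).

The probability that some $Y_t$ with $1\le t\le n_r$ fails to extend $y^{(r)}_{\tau_r+t}$ is at most $p_r\sum_{s>r}\epsilon_s\le2^{-r}$. Since $\tau_r$ is uniform modulo $p_r$, (iii) gives, for any fixed $c$ and all large $r$,
$$\mathbf P\big\{|g_{n_r}(Y_1^{n_r-1})+Y_{n_r}|>\epsilon_r\big\}\le\epsilon_r+2^{-r}.$$
The Borel–Cantelli lemma yields (b). $\square$

**Remark.** GUESSING THE SIGN. Take $c=8$, and guess the sign of $Y_n$ by that of $g_n$, in analogy with the threshold rule of [5]. For the process of Theorem 1, universality implies that the frequency of mistakes tends to zero almost surely. Nevertheless, almost surely the guess is wrong at all but finitely many of the times $n_r$, which are fixed in advance.

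**Remark.** DECREASING LEARNING RATES. Theorem 1 has an analogue when $c$ in (1) is replaced by $\sqrt n$. Use $\kappa(k,\ell)=\max\{k\ell,\,2\log_2\ln(1/q_{k,\ell})\}$, for which Lemma 2 is unchanged. In Step 5, $\ln(1/q_{k,\ell})$ is then $o(\sqrt n)$ for $(k_j,\ell_j)$ and of larger order than $\sqrt n$ for the expensive experts. The same comparison of weights applies.

## 3 Prediction with light-tailed priors

We return to an arbitrary bound $B$ and arbitrary partitions as described at the start of Section 2. The counterexample needed many incomparable experts competing at the same sample size. We now choose the prior so that the experts carrying almost all the weight agree with one of only two reference experts.

Let $k_1\le k_2\le\cdots$ and $\ell_1<\ell_2<\cdots$ be positive integers tending to infinity. Let the numbers $D_j\ge2$ satisfy
$$D_j\ge\big(k_j\ell_j\,m_{\ell_j}^{k_j}\big)^4,\qquad D_{j+1}\ge D_j^2.\tag{10}$$
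Define the *level* $j(k,\ell)$ as the least $j$ with $k\le k_j$ and $\ell\le\ell_j$, and put
$$q_{k,\ell}=c_0\,e^{-D_{j(k,\ell)}}.\tag{11}$$
There are at most $k_j\ell_j\le D_j$ experts of level at most $j$, so a normalizing constant $c_0$ exists.

**Theorem 2** *With the prior (11) and any $c>0$, the strategy (1) satisfies*
$$\lim_{n\to\infty}\mathbf E\big(g_n(Y_1^{n-1})-\mu_n\big)^2=0$$
*for every stationary process with values in $[-B,B]$. For $c=8B^2$ it is therefore both weakly consistent and universal.*

We need a fact about a single partitioning estimate whose indices depend only on $n$. The counting arguments in its proof adapt those used for finite alphabets by Morvai and Weiss [10].

**Lemma 4** *Let $k=k(n)$ and $\ell=\ell(n)$ be nonrandom and tend to infinity, with $k\le n^{0.26}$ and $m_\ell^k\le n^{0.26}$. Let $\nu_n$ be the number of times $i\in(k,n)$ having the same context as $n$. Then, for every stationary process with values in $[-B,B]$,*
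$$\mathbf P\{\nu_n<n^{0.7}\}\to0\qquad\text{and}\qquad h_n^{(k,\ell)}(Y_1^{n-1})-\mu_n\to0\ \text{ in probability.}$$

**Proof.** Let $C_t$ be the context of time $t$ in the two-sided process. Put $T=n-k-1$ and
$$V_t=\{s\in[t-T,t):C_s=C_t\},$$
so that $\nu_n=|V_n|$. For $t\in[1,T]$, the set $V_t$ contains all earlier times in $[1,T]$ with the same context. Each context therefore accounts for at most $\lceil n^{0.7}\rceil$ times $t\in[1,T]$ with $|V_t|<n^{0.7}$. By stationarity,
$$\mathbf P\{\nu_n<n^{0.7}\}\le m_\ell^k\lceil n^{0.7}\rceil/T\to0 .$$

Let $U_t=|\mu_t-\mathbf E\{Y_t\mid C_t\}|$. The martingale convergence theorem and the conditions on the partitions give $\mathbf EU_0\to0$. When $\nu_n>0$,
$$\big|h_n^{(k,\ell)}-\mu_n\big|\le U_n+\frac1{\nu_n}\sum_{s\in V_n}U_s+\frac1{\nu_n}\Big|\sum_{s\in V_n}(Y_s-\mu_s)\Big|.\tag{12}$$
The first term tends to zero in probability.

For the second, fix $\epsilon>0$ and call $t$ *bad* if $\sum_{s\in V_t}U_s>\epsilon|V_t|$. This forces $|V_t|\ge1$. If $t$ is the last bad time in $[1,T]$ with a given context, then the number of bad times in $[1,T]$ with that context is at most
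$$|V_t|+1\le\frac2\epsilon\sum_{s\in V_t}U_s .$$
The sets $V_t$ belonging to different contexts are disjoint subsets of $[1-T,T]$. Summing over contexts and taking expectations gives $\mathbf P\{n\text{ is bad}\}\le4\mathbf EU_0/\epsilon\to0$.

For the third term, orthogonality of martingale differences gives
$$\mathbf E\sum_{C}\Big(\sum_{k<s<n}(Y_s-\mu_s)I_{\{C_s=C\}}\Big)^2\le nB^2,$$
where the outer sum is over all contexts. The last sum in (12) is thus at most $n^{0.6}$ in absolute value with probability tending to one. Together with the bound on $\nu_n$, this finishes the proof. $\square$

**Proof of Theorem 2.** Let $J=J(n)$ be the largest index with $D_J\le n\ln n$, so that $J\to\infty$. Write $h^{[i]}=h^{(k_i,\ell_i)}$, which has level $i$. By (10), Lemma 4 applies to both $h^{[J-1]}$ and $h^{[J]}$. Let $\nu^{[i]}$ be the corresponding counts, and put $\Lambda(h)=(n-1)L_{n-1}(h)$.

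The experts of level greater than $J$ have total weight at most
$$c_0\sum_{j>J}D_je^{-D_j}=O\big(e^{-(n\ln n)/2}\big),$$
while $w_{n,1,1}\ge q_{1,1}e^{-4B^2n/c}$. Their share of the weight tends to zero.

To an expert $h$ of level $j\le J$ assign the reference expert $h^{[i]}$, where $i=\max(j,J-1)$. The prior weight of $h$ is at most $e^{D_{J-1}}$ times that of its reference, the two being equal when $j=J$. Also, $D_{J-1}\le\sqrt{n\ln n}$ by (10). The experts for which $\Lambda(h)>\Lambda(h^{[i]})+n^{0.6}$ therefore have a share of the weight of at most
$$n\ln n\cdot\exp\big(\sqrt{n\ln n}-n^{0.6}/c\big)\to0 .$$

Consider any remaining expert $h$. Group the values $Y_s$, $k_i<s<n$, by the contexts of $h$. Let $\tilde S$ be their sum of squared deviations, and let $\tilde h$ be the mean of the group whose context is that of time $n$. By Lemma 1, for large $n$,
$$\tilde S\le S_{n-1}(h)\le\Lambda(h)\le\Lambda(h^{[i]})+n^{0.6}\le S_{n-1}(h^{[i]})+2n^{0.6}.$$

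The contexts of $h^{[i]}$ refine those of $h$. Hence $\tilde S-S_{n-1}(h^{[i]})$ is the sum, over the finer groups, of the size of the group times the squared difference between its mean and that of the coarser group containing it. Keep only the finer group whose context is that of time $n$. On the event $\nu^{[i]}\ge n^{0.7}$ this gives
$$\big(\tilde h-h_n^{[i]}\big)^2\le2n^{-0.1}.$$
The average defining $h_n$ has at most $k_i\le n^{0.26}$ more terms than the one defining $\tilde h$. On the same event, therefore, $|h_n-\tilde h|\le2Bn^{-0.44}$.

These bounds are uniform in $h$. Thus, with probability tending to one,
$$|g_n-\mu_n|\le\max_{i\in\{J-1,J\}}\big|h_n^{[i]}-\mu_n\big|+o(1).$$
The right-hand side tends to zero in probability by Lemma 4, and boundedness gives convergence in mean square. Weak consistency follows from $\mathbf E(g_n-Y_n)^2=L^*+\mathbf E(g_n-\mu_n)^2$. Universality for $c=8B^2$ is Theorem 1 of [5]. $\square$

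Together the two theorems determine how heavy the tail of a weakly consistent prior can be.

**Corollary 1** *Let $B=1$ and $c>0$, let the partitions be dyadic, and let $\alpha(\ell)$ be positive and nondecreasing. The following are equivalent.*

*(a) The strategy (1) is weakly consistent for some prior that satisfies, with constants $A_k$,*
$$\ln(1/q_{k,\ell})\le2^{A_k\ell\alpha(\ell)}\qquad\text{for all }k,\ell.$$

*(b) $\alpha(\ell)\to\infty$.*

**Proof.** If $\alpha$ is bounded, Theorem 1 rules out (a).

If $\alpha(\ell)\to\infty$, take
$$\ell_j=2^j,\qquad k_j=\lceil\alpha(2^{j-1})\rceil,\qquad D_j=2^{16k_j\ell_j}.$$
Since $m_\ell\le8^\ell$, condition (10) holds, and Theorem 2 applies to the prior (11). For fixed $k$ and all large $\ell$, the level $j$ of $(k,\ell)$ satisfies $2^{j-1}<\ell\le2^j$. Hence $\log_2D_j\le32\,\ell\lceil\alpha(\ell)\rceil$. This gives the bound in (a), with $A_k$ chosen to cover also the finitely many remaining values of $\ell$. $\square$

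**Remark.** AVERAGING OVER THE STARTING TIME. A heavy-tailed prior can be kept if one changes the strategy by a standard averaging device, compare [1]. Put $\bar g_n=n^{-1}\sum_{i=1}^ng_i(Y_{n-i+1}^{n-1})$. Convexity and stationarity give $\mathbf E(\bar g_n-Y_n)^2\le\mathbf EL_n(g)$, so $\bar g$ is weakly consistent when $c=8B^2$. Theorem 1 shows that this averaging cannot be dropped, in contrast with the i.i.d. setting of [8].

**Remark.** FINITE ALPHABETS. The process of Theorem 1 takes infinitely many values, and the construction trades memory length against resolution. For a finite alphabet the experts essentially form a single nested sequence, and the construction does not apply. We leave open whether every prior is weakly consistent for such processes.
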